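# On the Number of Quasi-Convex Pieces of the α-loss Landscape in the Logistic Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk of $\alpha$-loss in the logistic model is known to remain strictly locally quasi-convex (SLQC) when $\alpha$ is raised slightly above one. We describe the landscape for every $\alpha\in(1,\infty]$ and every data distribution. At any prescribed accuracy, the parameter ball is covered by convex pieces on which the risk is SLQC with $\kappa=2$. We determine the logarithm of the worst-case number of pieces up to absolute constants. We also give a method based on normalized gradient descent whose running time at small fixed accuracy has the optimal exponent for every $\alpha$, assuming Gap-ETH.

## I. Introduction

Non-convex classification losses limit the influence of mislabeled examples, but they give up the guarantees of convex optimization. The $\alpha$-loss family [1], [2] controls this trade-off with one parameter, moving from log-loss at $\alpha=1$ to a soft 0-1 loss at $\alpha=\infty$. One way to measure the cost is the *Strict-Local-Quasi-Convexity* (SLQC) of Hazan *et al.* [3], under which Normalized Gradient Descent (NGD) finds an approximate global minimizer.

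Sypherd *et al.* [4] take this approach in the logistic model, with parameters in a ball of radius $r$. Their main result, [4, Theorem 2], transfers SLQC from an initial $\alpha_0$ to nearby $\alpha$. The admissible window is proportional to a lower bound on the gradient, and the accuracy degrades from $\epsilon_0$ to $\epsilon_0+(r+\log2)^2(\alpha-\alpha_0)$. They verify the hypothesis at $\alpha_0=1$, where the window has length at most $2\epsilon_0/r^2$. The journal version [5] widens the window by bootstrapping and proves convexity for small $r$.

For general Lipschitz losses, Zhang *et al.* [6] reach accuracy $\epsilon$ with $\exp(O((r/\epsilon)^2\log(r/\epsilon)))$ random initializations. For halfspaces with margin $1/r$, Diakonikolas *et al.* [7] obtain nearly matching upper and conditional lower bounds of the form $\exp(r^{2\pm o(1)})$. Neither result describes how the difficulty depends on $\alpha$.

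We ask how many convex pieces are needed for SLQC to hold on each piece; [4] and [5] concern the case of one piece. Write
$$\beta=1-\frac1\alpha,\qquad b=\log\frac e\beta,\qquad \delta=\frac\epsilon\beta,\qquad 
\Psi=\frac{r^2}{(\delta+b)^2}\left(\frac b\delta+\log(1+\delta+b)\right).\tag{1}$$
We make three contributions. (i) For all $\alpha>1$, all distributions and all dimensions, $O(1)\cdot e^{O(\beta r^2/\epsilon)}$ pieces suffice. For reference points of risk at most one, which include the minimizers, $O(1)\cdot e^{O(\Psi)}$ pieces suffice. (ii) Both exponents are optimal up to absolute constants, for small $\epsilon$ and $r\gtrsim\delta+b$. (iii) At small fixed accuracy, minimizing the empirical risk takes time $\exp(\Theta(\beta^2r^2b))$ up to polynomial factors. Only the lower bound in (iii) is conditional. It says that polynomial time, which we achieve when $\alpha-1=O(1/r)$, is impossible once $(\alpha-1)r\to\infty$.

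## II. Preliminaries

### A. α-loss

For $\alpha\in(1,\infty]$, the $\alpha$-loss incurred by assigning probability $p$ to the true label is $(1-p^\beta)/\beta$. It is also known as generalized cross-entropy [8]. It decreases in $\beta\in(0,1]$, from $-\log p$ to $1-p$.

We use the notation (1) throughout, and note that $1\le b\le1/\beta$. Norms are Euclidean, $\mathbb B_d(r)$ is the centered closed ball, and $z_+=\max\{z,0\}$. The letters $c,C$ denote positive absolute constants unless stated otherwise.

### B. Piecewise Strict-Local-Quasi-Convexity

We state the definition of [3] in the equivalent form given by [4, Lemma 1].

**Definition 1.** A differentiable $f:\mathbb R^d\to\mathbb R$ is $(\epsilon,\kappa,\theta_0)$-SLQC in $\theta$ if at least one of the following holds:

1. $f(\theta)-f(\theta_0)\le\epsilon$;
2. $\nabla f(\theta)\ne0$ and $\langle\nabla f(\theta),\theta-\theta_0\rangle\ge(\epsilon/\kappa)\|\nabla f(\theta)\|$.

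NGD with step $\rho$ over a closed convex set $K$ iterates
$$\theta_{j+1}=\Pi_K\big(\theta_j-\rho\nabla f(\theta_j)/\|\nabla f(\theta_j)\|\big),$$
where $\Pi_K$ is the projection onto $K$. It stops if the gradient vanishes.

**Proposition 1** ([3, Theorem 4.1], projected form). *Let $\theta_0,\theta_1\in K$, and let $f$ be $(\epsilon,\kappa,\theta_0)$-SLQC in every point of $K$. With $\rho=\epsilon/\kappa$, one of the first $\lfloor\|\theta_1-\theta_0\|^2/\rho^2\rfloor+1$ iterates satisfies $f(\theta_j)\le f(\theta_0)+\epsilon$.*

Indeed, each step taken under condition 2 lowers the squared distance to $\theta_0$ by at least $\rho^2$.

**Definition 2.** A closed convex set $K\subseteq\mathbb B_d(r)$ is a *piece at level $\lambda$* if $f$ is $(\epsilon,\kappa,\theta_0)$-SLQC in $\theta$ for all $\theta,\theta_0\in K$ with $f(\theta_0)\le\lambda$. We write $N_\lambda(f;\epsilon,\kappa)$ for the least number of such pieces that cover $\mathbb B_d(r)$.

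If $\lambda$ is at least the minimum of $f$ on the ball, one run of NGD per piece finds an $\epsilon$-minimizer. Our lower bounds use the fact that a piece contains no barrier.

**Lemma 1.** *If $\theta_0,\theta_1$ lie in one piece at level $\lambda$ and $f(\theta_0)\le\lambda$, then $f\le\max\{f(\theta_0),f(\theta_1)\}+\epsilon$ on the segment joining them.*

*Proof.* Otherwise the maximum over the segment is attained at an interior point $\theta$ where condition 1 fails. There $\langle\nabla f(\theta),\theta-\theta_0\rangle=0$, so condition 2 fails as well. ∎

## III. The Landscape for All α in the Logistic Model

Let $X\in\mathbb B_d(1)$ be the feature, $Y\in\{-1,+1\}$ the label, and $Z=YX$. With $\sigma(z)=(1+e^{-z})^{-1}$, the $\alpha$-risk is
$$R_\alpha(\theta)=\mathbb E\,\ell(\langle\theta,Z\rangle),\qquad \ell(z)=\frac{1-\sigma(z)^\beta}{\beta}.$$
The law of $Z$ is arbitrary, so empirical risks are included. We write $\ell_1=-\log\sigma$, so that $\ell=\phi\circ\ell_1$ with $\phi(t)=(1-e^{-\beta t})/\beta$.

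We study two levels. The level $\lambda=\infty$ allows every reference point, as in [4]. The level $\lambda=1$ suffices for optimization, because $R_\alpha(0)\le\log2$.

### A. Covering the Ball by SLQC Pieces

Define the convexity defect $\Delta(u,v)=\ell(u)-\ell(v)-\ell'(u)(u-v)$.

**Lemma 2.** *The loss $\ell$ is decreasing and 1-Lipschitz, and the following hold.*

*(a) $\sigma(-z)\le\ell(z)\le\min\{e^{-z},\log2+(-z)_+\}$, and $\ell(-y)\ge\frac12\min\{y,1/\beta\}$ for $y\ge0$.*

*(b) $\ell''(z)\le-\frac\beta5e^{\beta z}$ for $z\le-b$.*

*(c) $\Delta(u,v)\le0$ if $u,v\ge1-b$. For all $u,v$,*
$$\Delta(u,v)\le\beta\min\left\{|u-v|\,|\ell(u)-\ell(v)|,\ \tfrac12(u-v)^2\right\}.$$

*Proof.* Differentiation gives
$$\ell'(z)=-\sigma(z)^\beta\sigma(-z),\qquad \ell''(z)=\sigma(z)^\beta\sigma(-z)^2(e^z-\beta).$$
Part (a) follows from $1-\sigma\le\ell\le\ell_1$ and $\sigma(-y)\le e^{-y}$.

For (b), use $\sigma(z)=e^z\sigma(-z)$, $e^z\le\beta/e$ and $(1-e^{-1})\sigma(1)^3>1/5$.

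For (c), Taylor's formula gives $\Delta(u,v)=-\int|v-z|\,\ell''(z)\,dz$, integrated over the interval between $u$ and $v$. We have $\ell''\ge0$ on $[1-b,\infty)$, and $-\ell''\le\beta|\ell'|\le\beta$ everywhere. ∎

The pieces are built from two closed, convex, symmetric sets. For $s,\eta>0$ and an event $A$, let
$$L(s,\eta)=\{x:\mathbb E(|\langle x,Z\rangle|-s)_+^2\le\eta\},\qquad L_A(\eta)=\{x:\mathbb E[\langle x,Z\rangle^2\mathbf 1_A]\le\eta\}.$$
Parts (a) and (b) of the next lemma are Talagrand's proof of the dual Sudakov inequality of Pajor and Tomczak-Jaegermann; see [9, Ch. 3].

**Lemma 3.** *Let $\xi\sim\mathcal N(0,\tau^2I_d)$, and let $L$ be closed, convex and symmetric with $\mathbb P[\xi\in L]\ge1/2$.*

*(a) $\mathbb P[\xi\in\theta+L]\ge\frac12e^{-r^2/2\tau^2}$ for every $\theta\in\mathbb B_d(r)$.*

*(b) $\mathbb B_d(r)$ is a union of at most $2e^{8r^2/\tau^2}$ closed convex sets $K$ with $K-K\subseteq L$.*

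*The hypothesis holds for $L(s,\eta)$ with $\tau^2=s^2/(2\log(1+s^2/\eta))$. It holds for $L_A(\eta)$ with $\tau^2=\eta/(2p)$ whenever $\mathbb P[A]\le p$.*

*Proof.* By symmetry,
$$\mathbb P[\xi\in\theta+L]=e^{-\|\theta\|^2/2\tau^2}\,\mathbb E\big[\mathbf 1_L(\xi)\cosh(\langle\theta,\xi\rangle/\tau^2)\big],$$
which gives (a). Applying (a) to $\xi/4$ and $L/4$ shows that a family of disjoint translates $\theta_j+L/4$, with $\theta_j\in\mathbb B_d(r)$, has at most $2e^{8r^2/\tau^2}$ members. For a maximal family, the sets $\mathbb B_d(r)\cap(\theta_j+L/2)$ cover the ball. This proves (b).

Given $Z$, the variable $\langle\xi,Z\rangle$ is centered Gaussian with variance at most $\tau^2$. Hence $\mathbb E[\langle\xi,Z\rangle^2\mathbf 1_A]\le\tau^2p$. Shifting the Gaussian integral by $s$ gives $\mathbb E(|\langle\xi,Z\rangle|-s)_+^2\le\tau^2e^{-s^2/2\tau^2}$. For the stated values of $\tau$, both bounds are at most $\eta/2$; the second uses $\log(1+x)\ge x/(1+x)$. Markov's inequality finishes the proof. ∎

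Our main result needs no initial SLQC hypothesis, no lower bound on the gradient and no upper bound on $\alpha$.

**Theorem 1.** *For every $\alpha\in(1,\infty]$, $\epsilon\in(0,1]$, $r>0$, $d\ge1$ and every distribution,*
$$N_\infty(R_\alpha;\epsilon,2)\le2e^{16\beta r^2/\epsilon},\qquad N_1(R_\alpha;\epsilon,2)\le4e^{C\Psi}.$$

*Proof.* Given $\theta,\theta_0$, put $u=\langle\theta,Z\rangle$, $v=\langle\theta_0,Z\rangle$ and $G=R_\alpha(\theta)-R_\alpha(\theta_0)$. Then
$$\langle\nabla R_\alpha(\theta),\theta-\theta_0\rangle=G-\mathbb E\Delta(u,v).\tag{2}$$
Since $\|\nabla R_\alpha\|\le1$, it suffices to show within each piece that $G>\epsilon$ implies $\mathbb E\Delta(u,v)\le G/2$.

For $N_\infty$, apply Lemma 3 to $L_A(\delta)$ with $A$ the sure event. Within each resulting set, $\mathbb E\Delta\le\beta\delta/2=\epsilon/2$, as required.

For $N_1$, we may assume $R_\alpha(\theta_0)\le1$. We consider two cases.

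**Case 1:** $\delta\ge b$ or $b<4$. Apply Lemma 3 to $L(s,s)$ with $s=\delta/16$. In Lemma 2(c), use the first bound when $|u-v|\le2s$ and the second otherwise. This gives
$$\Delta(u,v)\le2\beta s\,(\ell(u)+\ell(v))+2\beta(|u-v|-s)_+^2.\tag{3}$$
Within each set, therefore, $\mathbb E\Delta\le\frac\epsilon8(G+3)\le G/2$.

There are at most $2\exp(16r^2s^{-2}\log(1+s))$ sets. If $\delta\ge b$, the exponent is at most $Cr^2\delta^{-2}\log(1+\delta)\le 4C\Psi$. If $\delta<b<4$, it is at most $Cr^2/\delta\le16C\Psi$.

**Case 2:** $\delta<b$ and $b\ge4$. First apply Lemma 3 to $L(s,\eta)$ with $s=b/8$ and $\eta=\delta/64$. A resulting set $K$ with no point of risk at most one is already a piece. Otherwise, fix such a point $\theta_K\in K$ and put
$$w=\langle\theta_K,Z\rangle,\qquad A=\{w\le-b/2\}.$$
Lemma 2(a) gives $\ell(-b/2)\ge b/4$, so $\mathbb P[A]\le4/b$. Subdivide $K$ by intersecting it with the cover that Lemma 3 provides for $L_A(\delta/2)$.

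Let $\theta,\theta_0$ lie in one of these smaller sets. The event $A$ contributes at most $\beta\delta/4=\epsilon/4$ to $\mathbb E\Delta$.

Outside $A$, a positive defect requires $\min\{u,v\}<1-b\le-3b/4$. In that case $\omega=\max\{|u-w|,|v-w|\}$ exceeds $2s$, and so $|u-v|\le2\omega\le4(\omega-s)$. Thus, outside $A$,
$$\Delta(u,v)\le8\beta\big[(|u-w|-s)_+^2+(|v-w|-s)_+^2\big].$$
The right side has expectation at most $16\beta\eta=\epsilon/4$. Altogether, $\mathbb E\Delta\le\epsilon/2$.

The two stages produce at most
$$4\exp\left(\frac{1024r^2}{b^2}\log\Big(1+\frac{b^2}\delta\Big)+\frac{128r^2}{\delta b}\right)$$
sets. Since $\log(1+b^2/\delta)\le\log(1+b)+b/\delta$ and $\delta+b\le2b$, the exponent is at most $C\Psi$. ∎

For comparison, identity (2) also recovers [4, Corollary 2]. Since $\ell_1$ is convex, $\phi'>0$ and $\phi''\ge-\beta$, we have
$$\Delta(u,v)\le\tfrac\beta2(\ell_1(u)-\ell_1(v))^2\le\beta r^2/2\qquad(|u|,|v|\le r).$$
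Also $\|\nabla R_\alpha\|\le\sigma(r)$ on the ball. So the whole ball is one piece for $\epsilon=\epsilon_0+\beta r^2/2$ and $\epsilon/\kappa=\epsilon_0/\sigma(r)$, and both constants are at least as good as those in [4]. A bound of this kind loses accuracy as $\alpha$ grows, whereas Theorem 1 keeps $\epsilon$ and $\kappa$ fixed.

### B. Optimality of the Number of Pieces

**Theorem 2.** *There are absolute constants $c,C,\epsilon_*>0$ with the following property. Let $\alpha\in(1,\infty]$, $0<\epsilon\le\epsilon_*$ and $r\ge C(\delta+b)$. For each of the inequalities*
$$N_\infty(R_\alpha;\epsilon,\kappa)\ge e^{c\beta r^2/\epsilon},\qquad N_1(R_\alpha;\epsilon,\kappa)\ge e^{c\Psi},$$
*there are a dimension and a finitely supported distribution for which it holds for every $\kappa>0$.*

*Proof.* We use two standard facts. First, for $q\ge16$ there is a code $\mathcal C\subseteq[q]^k$ with $|\mathcal C|\ge q^{k/4}$ and pairwise Hamming distances greater than $k/2$. This is the Gilbert–Varshamov bound, since a ball of radius $k/2$ has at most $2^kq^{k/2}\le q^{3k/4}$ words. We identify a word with its indicator vector in $\{0,1\}^{[k]\times[q]}$.

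Second, if $f''\le-\mu$ on an interval of length $s$, the midpoint value of $f$ exceeds the average endpoint value by at least $\mu s^2/8$.

Both constructions use coordinates indexed by $\{0\}\cup J$. Let $Z=(e_0+e_j)/2$ with probability $p/|J|$ for each $j\in J$, and let $Z=0$ otherwise. For scalars $t,s$ and $x\in[0,1]^J$, put $\theta(x)=2(t,-sx)$. Then
$$R_\alpha(\theta(x))=(1-p)\ell(0)+\frac p{|J|}\sum_{j\in J}\ell(t-sx_j).$$

**Construction 1.** Take $p=1$ for level $\infty$. For level $1$, assume $\delta\le b$ and take $p=1/(400b)$. Set
$$t=-b,\qquad s^2=5000\delta/p,\qquad k=\lfloor r^2/(8s^2)\rfloor,\qquad J=[k]\times[16].$$
In both cases $s^2\le2\cdot10^6\delta b$. For suitable $C$ and $\epsilon_*$, we therefore have $k\ge1$, $\beta s\le1$, and $\theta(x)\in\mathbb B_d(r)$ for all $x\in\mathcal C$.

All codewords have the same risk. It is at most $\log2+p(b+s/16)$, which is below one in the level-one case.

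Two codewords differ in more than $k$ of the $16k$ coordinates. By Lemma 2(b), $\ell''\le-\beta/(5e^2)$ on $[-b-s,-b]$. The risk at their midpoint thus exceeds their common risk by at least
$$\frac{p\beta s^2}{640e^2}>\epsilon.$$
By Lemma 1, no piece contains two codewords, so at least $2^k$ pieces are needed. This proves the bound on $N_\infty$. It also gives
$$\log N_1\ge\frac{cr^2}{\delta b}\qquad\text{if }\delta\le b.\tag{4}$$

**Construction 2.** Assume $\beta\le\beta_0$, a small absolute constant. Let $B=10^4\delta+40b$, so that $\beta B\le1$. Set
$$p=1,\quad t=B,\quad s=2B,\quad q=\lceil2B\rceil,\quad k=\lfloor r^2/(36B^2)\rfloor\ge1,\quad J=[2k]\times[q].$$
The concatenated words $x\in\mathcal C\times\mathcal C$ satisfy $\|\theta(x)\|\le r$. We claim that a piece at level one contains at most $2|\mathcal C|$ of these points.

Suppose a piece contains more. At most $|\mathcal C|$ of its words have a first half shared with no other word of the piece, and likewise for second halves. So the piece contains words $x,x',x''$ such that $x'\neq x$ differs from $x$ only in the first half, and $x''\neq x$ only in the second.

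Let $S$ be the support of $x$. For $t',t''\in[0,1/4]$, define
$$y'=x+t'(x'-x),\qquad y''=x+t''(x''-x),\qquad H(y)=\frac1{|J|}\sum_{j\in S}\ell(B-2By_j).$$
By convexity, the piece contains $\theta(y')$ and $\theta(y'')$. For $y$ on the segment $[y',y'']$, the margins indexed by $S$ lie in $[-B,-B/2]$, and all other margins are at least $B/2$. Hence
$$H(y)\le R_\alpha(\theta(y))\le H(y)+e^{-B/2}\le\frac{B+1}q+e^{-B/2}<1.\tag{5}$$

The values $H(y')$ and $H(y'')$ decrease continuously from $H(x)$ as $t'$ and $t''$ grow. We can therefore make them equal with $\max\{t',t''\}=1/4$. Then $y'$ and $y''$ differ by $1/4$ in more than $k/2$ coordinates of $S$. By Lemma 2(b),
$$H\Big(\frac{y'+y''}2\Big)-H(y')\ge\frac1{4q}\cdot\frac{(B/2)^2}8\cdot\frac\beta{5e}\ge\frac{\beta B}{4000}>\epsilon+e^{-B/2}.$$
The last step uses $e^{-B/2}\le(\beta/e)^{20}<\beta/100$. Together with (5), this contradicts Lemma 1 and proves the claim.

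It follows that $N_1\ge|\mathcal C|/2\ge q^{k/12}$, since $q\ge80$. Thus
$$\log N_1\ge\frac{cr^2\log(1+\delta+b)}{(\delta+b)^2}\qquad\text{if }\beta\le\beta_0.\tag{6}$$

It remains to choose between the constructions. Take $\epsilon_*\le\beta_0$. If $\beta>\beta_0$, then $\delta\le1\le b\le\log(e/\beta_0)$, and (4) suffices. If $\beta\le\beta_0$ and $\delta>b$, the logarithmic term of $\Psi$ dominates, and (6) suffices. Otherwise both constructions apply, and we take the one with the larger bound. ∎

A restriction on $r$ is necessary. For $r\le b-1$ the risk is convex, and for $r\le\delta/16$ the first term of (3) alone bounds the defect, so $N_1=1$.

Three regimes of $\Psi$ are worth recording:

- For $\beta\le\epsilon^2$, we have $\Psi\asymp(\beta r/\epsilon)^2\log(1+\epsilon/\beta)$.
- For $\alpha\ge2$, we have $\Psi\asymp r^2/\epsilon$.
- For fixed $\epsilon$, we have $\Psi\asymp\beta^2r^2b$, uniformly in $\alpha$.

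The second regime complements the saturation effect of [4]: at $\alpha=2$ the exponent already has the same order as at $\alpha=\infty$.

### C. Optimization Complexity

The pieces need not be computed in order to optimize. The following algorithm instead runs NGD on randomly weighted logistic regressions. Its weights come from the usual tangent majorization of a concave function [10]. Weights of this form also appear in the gradient calculation of [8].

**Algorithm 1** (Randomly reweighted NGD). Set $s=\delta/24$ and $\tau^2=s^2/(2\log(1+s))$. Repeat the following $M$ times.

1. Draw $\xi\sim\mathcal N(0,\tau^2I_d)$.
2. Form $F_\xi(\theta)=\mathbb E_Z\big[\sigma(\langle\xi,Z\rangle+2s)^\beta\,\ell_1(\langle\theta,Z\rangle)\big]$.
3. Generate $\lfloor4r^2/\epsilon^2\rfloor+1$ iterates of NGD on $F_\xi$ over $\mathbb B_d(r)$, starting at $0$ with step $\epsilon/2$.

Return the iterate of smallest $\alpha$-risk.

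**Theorem 3.** *Let $\alpha\in(1,\infty]$, $\epsilon>0$ and $\zeta\in(0,1)$. If $M\ge2(1+s)^{r^2/s^2}\log(1/\zeta)$, then Algorithm 1 returns an $\epsilon$-minimizer of $R_\alpha$ over $\mathbb B_d(r)$ with probability at least $1-\zeta$.*

*Proof.* Let $Q(a,z)=\ell(a)+\sigma(a)^\beta(\ell_1(z)-\ell_1(a))$. This is the tangent to the concave function $\phi$ at $\ell_1(a)$, evaluated at $\ell_1(z)$. For $t,t'\ge0$, the tangent at $t$ exceeds $\phi(t')$ by at most
$$\min\{|t-t'|\,|\phi'(t)-\phi'(t')|,\ \beta(t-t')^2/2\}.$$
Since $\phi'=1-\beta\phi$ and $\ell_1$ is 1-Lipschitz,
$$0\le Q(a,z)-\ell(z)\le\beta\min\left\{|a-z|\,|\ell(a)-\ell(z)|,\ \tfrac12(a-z)^2\right\}.\tag{7}$$
Take $a=\langle\xi,Z\rangle+2s$. Then $\bar F(\theta)=\mathbb E_ZQ(a,\langle\theta,Z\rangle)$ majorizes $R_\alpha$ and differs from $F_\xi$ by a constant.

Let $\theta^*$ minimize $R_\alpha$ on the ball. Put $v=\langle\theta^*,Z\rangle$ and $y=\langle\xi-\theta^*,Z\rangle$. If $|y|\le2s$, then $0\le a-v\le4s$. Otherwise $|a-v|\le4(|y|-s)$. By (7),
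$$Q(a,v)-\ell(v)\le4\beta s\,\ell(v)+8\beta(|y|-s)_+^2.$$
When $\xi\in\theta^*+L(s,s)$, this gives $\bar F(\theta^*)\le R_\alpha(\theta^*)+12\beta s=R_\alpha(\theta^*)+\epsilon/2$. By Lemma 3(a), each round has this property with probability at least $\frac12(1+s)^{-r^2/s^2}$. So some round has it with probability at least $1-\zeta$.

The function $\bar F$ is convex and 1-Lipschitz, hence $(\epsilon/2,1,\theta^*)$-SLQC everywhere. In that round, Proposition 1 gives an iterate with
$$R_\alpha(\theta_j)\le\bar F(\theta_j)\le\bar F(\theta^*)+\epsilon/2\le R_\alpha(\theta^*)+\epsilon.\qquad∎$$

Having many pieces does not by itself make a landscape hard to optimize, so a lower bound on running time needs a separate argument. We use the randomized Gap Exponential Time Hypothesis (Gap-ETH) [11], [12], in the bounded-occurrence form supplied by the reduction of [13].

**Gap-ETH.** *There are $\gamma,c_0>0$ and $D$ such that no randomized $O(2^{c_0n})$-time algorithm solves the following problem. Given a 3-CNF formula with $n$ variables, each occurring in between $1$ and $D$ clauses, distinguish the case that it is satisfiable from the case that every assignment violates at least a $\gamma$ fraction of its clauses.*

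Like the reductions of [7], ours represents a discrete choice by a sparse parameter vector and checks it with linear tests. Here the choice must be enforced by the concavity of $\ell$, which vanishes as $\alpha\to1$.

**Theorem 4.** *For all $\gamma>0$ and $D$ there is $\epsilon_1>0$, and for each $\Gamma\ge1$ there is $C_\Gamma=C_\Gamma(\gamma,D)$, such that the following holds. Let $\beta\in(0,1]$ and $\epsilon\le\epsilon_1$ be rational, with*
$$\beta\le\Gamma\epsilon^3,\qquad r^2\ge C_\Gamma\delta^2(1+n/b).$$
*From a formula as above, one can construct a sample in time polynomial in $n$, $r$ and the bit lengths of $\beta,\epsilon$. If the formula is satisfiable, every $\epsilon$-minimizer of the empirical $\alpha$-risk over $\mathbb B_d(r)$ yields, in polynomial time, an assignment violating less than a $\gamma$ fraction of the clauses.*

*Proof.* **Construction.** Let $m\ge n/3$ be the number of clauses. Let $C_1$ be a large integer depending on $\gamma,D$, and take $\epsilon_1\le\min\{0.01,1/C_1\}$. Define
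$$h_0=1+\lfloor\tfrac1{12}\log_2(1/\beta)\rfloor,\qquad h=\min\{h_0,n\},\qquad q=2^h,\qquad k=\lceil n/h\rceil,$$
$$s=\lceil C_1\delta\rceil+1000qh_0,\qquad\Lambda=100\big(q+\lceil\log_2(1/\epsilon)\rceil\big),\qquad T=2s+\lceil9\Lambda q/\epsilon\rceil.$$
Then $h_0\le b\le10h_0$, $q\le2\beta^{-1/12}$, $kh\le2n$ and $k\le1+10n/b$. Moreover $C_1\epsilon\le\beta s\le C$, with $C$ absolute.

The hypothesis on $\beta$ gives $1/\epsilon\le(\Gamma/\beta)^{1/3}$ and $\delta\ge\Gamma^{-1/3}\beta^{-2/3}$. Hence $T/\delta$ is bounded in terms of $\Gamma$ and $C_1$. We choose $C_\Gamma$ so that $30T\sqrt{k+1}\le r$.

Split the variables into $k$ blocks of size $h$, padding the last one. Write $\theta=T(t,x)$, with one coordinate $x_{i,a}$ for each block $i$ and each assignment $a\in\{0,1\}^h$. We introduce linear forms called *tests*:

- Block $i$ has the $q+2$ tests $qx_{i,a}$ (one for each $a$) and $\pm(\sum_ax_{i,a}-t)$.
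- Each clause has one test. It equals $-t$ plus, for each literal, the sum of $x_{i,a}$ over the assignments $a$ of that literal's block $i$ that make the literal true.

For a test $g$, let $\pi(g)=\ell(\Lambda(t+2g/\epsilon))$. Put
$$U_i=\frac1{2q}\sum_{g\text{ of block }i}\pi(g),\qquad V_i=\frac1{1000s}\sum_a\ell\big(-s(x_{i,a}+t/q)\big),$$
$$\mathcal E(t,x)=\ell(10t)+\ell(-t/10)+\frac1k\sum_i(U_i+V_i)+\frac1m\sum_{g\text{ of a clause}}\pi(g).$$

Each test has a coefficient vector of norm at most $4q$. So each argument of $\ell$ has a coefficient vector of norm at most $T$, and equals $\langle\theta,z\rangle$ for a rational $z\in\mathbb B_d(1)$. The weights sum to at most $5$. Dividing them by $5$ and placing the remaining mass at $z=0$ gives
$$R_\alpha=\mathcal E/5+\text{const}.$$
All masses are multiples of $1/(5000qkms)$, so this is the empirical risk of a sample of polynomial size.

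**Locating $t$.** Fix a satisfying assignment, and let $x^*$ be its 0-1 indicator vector. For $t\in[0.01,30]$, the point $T(t,tx^*)$ lies in the ball. All its tests are nonnegative, so together they contribute at most $2e^{-\Lambda/100}\le\epsilon$ to $\mathcal E$. Its terms $V_i$ have a common value
$$V^*(t)\le\frac{q+2st}{1000s}\le0.061.$$
In particular, $\mathcal E(1,x^*)\le0.855+\epsilon$.

Now let $T(t,x)$ be an $\epsilon$-minimizer. Then $\mathcal E(t,x)\le0.855+6\epsilon<0.95$. By Lemma 2(a), $\mathcal E(t,x)\ge1-\sigma(10t)+\sigma(t/10)$, and this exceeds $0.95$ for $t\le0.01$ and for $t\ge30$. Hence $t\in[0.01,30]$.

**Rounding the blocks.** Let $a_i$ maximize $x_{i,a}$ over $a$, and define the stray mass
$$\nu_i=\sum_{a\ne a_i}(x_{i,a}/t)_+.$$
Say that a test *fails* if $g<-\epsilon t$. A failed test has $\pi(g)\ge\ell(-q)\ge q/4\ge1/2$. A block with a failed test therefore satisfies
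$$U_i+V_i\ge1/8\ge V^*(t)+1/16.\tag{8}$$

Consider a block with no failed test. Put $y_a=x_{i,a}/t$, and let $\bar y_a$ be its projection onto $[0,1]$. The tests give
$$y_a\ge-\epsilon/q,\qquad\sum_a\bar y_a\ge1-\epsilon,\qquad\sum_a(y_a)_+\le1+2\epsilon.$$
Thus $y_a\le2/3$ for $a\ne a_i$, and $\sum_a\bar y_a(1-\bar y_a)\ge\nu_i/3$.

The function $f(y)=s^{-1}\ell(-ts(y+1/q))$ is increasing and 30-Lipschitz. For $y\in[0,1]$, the argument of $\ell$ lies in $[-45s,-b]$. Lemma 2(b) gives $f''\le-2\mu$ on $[0,1]$, where
$$\mu=10^{-5}\beta s\,e^{-45\beta s}\in[cC_1\epsilon,\,1].$$
Hence $f(y)\ge(1-y)f(0)+yf(1)+\mu y(1-y)$ on $[0,1]$. Also $f(y_a)\ge f(\bar y_a)-30\epsilon/q$ and $1000V^*(t)=(q-1)f(0)+f(1)$. Summing over $a$ yields
$$1000V_i\ge1000V^*(t)-60\epsilon+\mu\nu_i/3.\tag{9}$$

**Decoding.** Call a block *bad* if it has a failed test or $\nu_i\ge1/4$. Let $p_1$ be the fraction of bad blocks, and $p_2$ the fraction of failed clause tests. By (8) and (9),
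$$5\epsilon\ge\mathcal E(t,x)-\mathcal E(t,tx^*)\ge\frac{\mu p_1}{12000}+\frac{p_2}2-2\epsilon.$$
So $p_1\le C/C_1$ and $p_2\le14\epsilon$.

Suppose the assignment $(a_i)$ violates a clause whose test does not fail. The stray masses of the blocks of its at most three literals then sum to at least $1-\epsilon$, so one of those blocks is bad. Bad blocks meet at most $p_1khD\le6Dp_1m$ clauses. The violated fraction is therefore at most $14\epsilon+6DC/C_1$. This is below $\gamma$ when $C_1$ is large and $\epsilon_1$ is small. ∎

At fixed accuracy, the choice $\Gamma=\epsilon^{-3}$ covers every $\alpha$. In the next statement, "poly" means polynomial in $r$ and the input size, and the upper bound counts operations on real numbers.

**Corollary 1.** *Fix a sufficiently small rational $\epsilon>0$. Let $\beta=\beta(r)\in(0,1]$ be rational, nonincreasing and computable in time polynomial in the integer $r$. Put $\psi(r)=\beta^2r^2\log(e/\beta)$.*

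*(a) An $\epsilon$-minimizer of the empirical $\alpha$-risk over $\mathbb B_d(r)$ can be found with probability at least $2/3$ in time $e^{O(\psi(r))}\mathrm{poly}$. This is polynomial if $\beta r$ is bounded.*

*(b) If Gap-ETH holds and $\beta r\to\infty$, there is $c_\epsilon>0$ such that no randomized algorithm does so in time $e^{c_\epsilon\psi(r)}\mathrm{poly}$.*

*Proof.* The running time in (a) follows from Theorem 3. The map $\beta\mapsto\beta^2\log(e/\beta)$ increases on $(0,1]$. Hence $\psi(r)=O(\log r)$ when $\beta r$ is bounded, and $\psi(2r)\le4\psi(r)$ always.

For (b), note that $\psi(r)/\log r\to\infty$. Indeed, $\psi(r)\ge r$ if $\beta\ge r^{-1/2}$, and $\psi(r)\ge\frac12(\beta r)^2\log r$ otherwise. Given a formula with $n$ large, repeated doubling finds $r$ with
$$2C_\Gamma\epsilon^2n\le\psi(r)\le10C_\Gamma\epsilon^2n.$$
Then $r=2^{o(n)}$. Also $\beta^2r^2\ge2C_\Gamma\epsilon^2$ for large $n$, so Theorem 4 applies. Run the supposed algorithm, decode its output, and count the violated clauses. For small $c_\epsilon$, this solves the Gap-ETH problem in time $O(2^{c_0n})$. ∎

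## IV. Concluding Remarks

As $\alpha$ grows, SLQC persists on convex pieces with unchanged constants, and the worst-case number of pieces needed at level one is $e^{\Theta(\Psi)}$ (Theorems 1 and 2). At small fixed accuracy, the same exponent governs the running time (Corollary 1). This gives a worst-case form to the suggestion in [4] that only a narrow range of $\alpha$ is tractable: under Gap-ETH, that range is $\alpha-1=O(1/r)$.

Particular distributions may need far fewer pieces, and the conditional statement of [4] for $\alpha_0>1$ remains informative for them. We have not optimized the constants. The count of pieces is sharp jointly in $\alpha$, $r$ and $\epsilon$, but the reduction matches the exponent of Algorithm 1 only when $\beta=O(\epsilon^3)$. We do not determine the optimal running time for fixed $\alpha$ as $\epsilon\to0$.
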